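# Minimax approximate recovery in G-models, and the limits of CORD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable clustering in a G-model seeks the blocks of the copula correlation matrix of $\mathbf X\in\mathbb R^p$ from $n$ observations. Bunea, Giraud and Luo showed that exact recovery requires a separation of order $\sqrt{\log(p)/n}$ in their CORD metric, however few the clusters. We determine how far this rate can be lowered when a fraction $\epsilon$ of the variables may be misplaced.

For Gaussian copulas with at most $K\ge3$ clusters of arbitrary sizes, the minimax separation is of order $\sqrt{\log(K/\epsilon)/n}$. This holds for $\epsilon$ between $1/p$ and a small constant, and for $n\ge\log(K/\epsilon)$. The dimension has disappeared, and the number of clusters has taken its place. A polynomial-time procedure attains the rate, even without the copula assumption when blocks are defined through Kendall's tau. For Gaussian data with $\epsilon\to0$, $\epsilon\ge p^{-\kappa}$ for a fixed $\kappa<1$, and $\log(1/\epsilon)=o(n)$, the separation is asymptotic to $\sqrt{8\log(1/\epsilon)/n}$ if and only if $\log K=o(\log(1/\epsilon))$.

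The estimated CORD dissimilarities cannot deliver this gain. When $n\gg p\log^2p$ and $n$ is polynomial in $p$, every procedure based on them alone misplaces asymptotically half of the variables in some four-cluster model with separation $0.6\sqrt{\log(p)/n}$.

*MSC subject classifications:* 62H30, 62C20.

## 1. Introduction

In the G-block models of Bunea, Giraud and Luo [2], two components of a random vector belong to the same cluster when they have the same correlation with every other component. Distinct clusters are separated by the largest discrepancy between these correlations, a quantity called CORD. The main result of [2] is that the minimax CORD separation for exact recovery is of order $\sqrt{\log(p)/n}$. The later work [3] extends the lower bound, in its covariance version, to any number $K\ge3$ of clusters of equal size.

These results give no guarantee when $n$ is small compared with $\log p$. They also leave open what can be learned below the threshold, a question examined in [2] by simulation only. There is a reason to expect that little can be learned. Two large clusters may differ in their correlation with a single variable, which we call a *witness*, and looking for it among $p$ candidates appears to cost a factor $\log p$. We show that this cost is real for procedures based on the estimated CORD values, and avoidable otherwise. Our results are as follows.

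**1: A minimax lower bound that depends on the number of clusters.** In Section 3 we show that, for small $\epsilon$ and small separations, placing all but a fraction $\epsilon$ of the variables requires a separation of essentially
$$\Big(\sqrt{2\log(1/\epsilon)}+\sqrt{2\log(K/\epsilon)}\Big)\Big/\sqrt n .$$

**2: A lower bound for all procedures based on CORD.** In Section 4 we construct, for $n\gg p\log^2p$ polynomial in $p$, a model in which the whole matrix of estimated CORD values carries a negligible share of the information in the labels. Almost all labels can nevertheless be recovered from the data.

**3: A procedure with a dimension-free guarantee.** In Section 5 we attain the rate $\sqrt{\log(K/\epsilon)/n}$ in polynomial time. There is no condition on the cluster sizes or on $p/n$. The proof uses neither latent variables nor conditional independence, only the block structure of Kendall's matrix.

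**4: The exact constant for few clusters.** For Gaussian data, in the regime described in the abstract, the same algorithm matches the lower bound up to a factor $1+o(1)$.

### 1.1. Contrast with clustering in mixture models

Given its latent factors, a Gaussian G-latent model is a mixture with $p$ points in dimension $n$, and approximate recovery is well studied for mixtures. The constant 8 is the one found there by Lu and Zhou [9]. High-dimensional bounds are given in [6, 10, 14], and polynomial-time clustering at a separation close to $\sqrt{\log K}$ is obtained in [8].

Those results, like the guarantees for the PECOK algorithm of [3], involve the Euclidean gap $\Delta=\min_{j\ne k}\mathbf E(Z_j-Z_k)^2$ between latent factors. A CORD separation $\eta$ allows $\Delta\asymp\eta^2$. At our rate, such a gap is too small to be useful when $n\gg p$. Indeed, in the example of Section 4, deleting one variable makes the two large clusters unrecoverable. Our procedure uses the fact that the data contain $p$ candidate directions, among which is a good separating direction for each pair of clusters.

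Several ideas are borrowed. Sampling a few points to locate the largest cluster and then peeling it off is due to Kumar, Sabharwal and Sen [7]. Certifying a center by a concentrated subset, found by filtering, comes from robust and list-decodable estimation [5, 12]. Thresholds that are sums of two square roots are familiar in variable selection [4]. Block structures in Kendall's matrix are studied in [11].

## 2. G-block models and approximate recovery

For a symmetric $p\times p$ matrix $R$ with unit diagonal, let
$$\mathrm{CORD}(a,b)=\max_{c\ne a,b}|R_{ac}-R_{bc}|.$$
As shown in [2, Section 2.3], the relation $\mathrm{CORD}(a,b)=0$ is an equivalence. Its classes $G_k$ are the *clusters*, and they form a partition $G$. For $a\ne c$, the entry $R_{ac}$ depends only on the clusters of $a$ and $c$. We write $\mathrm{MCORD}(R)$ for the minimum of $\mathrm{CORD}(a,b)$ over $a,b$ in distinct clusters.

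Let $\mathcal R_K(\eta)$ be the set of correlation matrices, possibly singular, with at most $K$ clusters and $\mathrm{MCORD}(R)>\eta$. A vector $\mathbf X$ with continuous margins $F_a$ has Gaussian copula $R$ if $(\Phi^{-1}F_a(X_a))_a\sim\mathcal N(0,R)$. Its matrix of Kendall's coefficients is then $\tau=\frac2\pi\arcsin R$, entrywise. Hence $\tau$ has the same clusters as $R$, and
$$\mathrm{MCORD}(\tau)\ge\tfrac2\pi\,\mathrm{MCORD}(R).\tag{1}$$

The loss of a partition $\widehat G$ is its fraction of misplaced variables,
$$\ell(\widehat G,G)=1-\frac1p\max_{\mathcal M}\sum_{(i,k)\in\mathcal M}|\widehat G_i\cap G_k|,$$
where $\mathcal M$ ranges over the partial matchings between the groups of $\widehat G$ and those of $G$.

We observe $n$ independent copies $\mathbf X^1,\dots,\mathbf X^n$ of $\mathbf X$. The *minimax separation* $\eta^*$ is the infimum of those $\eta$ for which some estimator, possibly randomized, satisfies $\mathbf P(\ell(\widehat G,G)>\epsilon)\le1/2$ for every $\mathbf X$ with Gaussian copula in $\mathcal R_K(\eta)$. Restricting $\mathbf X$ to centered Gaussian vectors defines $\eta^*_{\rm Gauss}\le\eta^*$.

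We write $\mathbf P_R$ for the law of the sample when $\mathbf X\sim\mathcal N(0,R)$, and $C$ for numerical constants.

## 3. The minimax lower bound for approximate recovery

**Theorem 1.** *For every $\delta\in(0,1)$ there is $\epsilon_0>0$ with the following property. If $3\le K\le p$, $1/p\le\epsilon\le\epsilon_0$ and*
$$0<\eta\le\epsilon_0\wedge(1-\delta)\frac{\sqrt{2\log(1/\epsilon)}+\sqrt{2\log(K/\epsilon)}}{\sqrt n},$$
*then*
$$\inf_{\widehat G}\ \sup_{R\in\mathcal R_K(\eta)}\mathbf P_R\big(\ell(\widehat G,G)>\epsilon\big)\ge1-\delta .$$

The proof is in Appendix A.1. One cluster consists of pure noise, and order $K$ other clusters each differ from it along their own witness. A noise variable has that many opportunities to be misplaced, which produces the term $\log K$.

## 4. A lower bound for procedures based on CORD

The estimator of $R$ used in [2] is $\widehat R_{ab}=\sin(\pi\widehat\tau_{ab}/2)$, where $\widehat\tau_{ab}$ is Kendall's U-statistic. It yields
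$$\widehat{\mathrm{CORD}}(a,b)=\max_{c\ne a,b}|\widehat R_{ac}-\widehat R_{bc}|.$$
Call an estimator *CORD-based* if it depends on the data only through the $p\times p$ matrix $\widehat{\mathrm{CORD}}$. This includes Algorithm 1 of [2], and any hierarchical, spectral or other method applied to that matrix.

**Theorem 2.** *Let $p\to\infty$, $n/(p\log^2p)\to\infty$ and $\log n=O(\log p)$. Put $\eta=0.6\sqrt{\log(p)/n}$. For every $\delta>0$,*
$$\inf_{\widehat G\ \text{CORD-based}}\ \sup_{R\in\mathcal R_4(\eta)}\mathbf P_R\big(\ell(\widehat G,G)>\tfrac12-\delta\big)\longrightarrow1 .$$

The proof is in Appendix A.2. In its example, putting all variables in one group already gives a loss of $1/2+o(1)$. By contrast, Corollary 1 below achieves a loss of at most $p^{-c}$ over the same class, with high probability, for a numerical $c>0$.

## 5. Approximate recovery of minimally separated clusters via pruned medians

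We cluster the rows of a $p\times p$ matrix $T$ of estimated correlations. At the separations of interest, a row is typically far from the center of its cluster in the supremum norm. What remains true is that, in each column, most rows of a cluster are close to the center. The algorithm therefore selects columns by how many rows they set apart, rather than by the size of a discrepancy.

For $U\subseteq\{1,\dots,p\}$ and $\theta\in\mathbb R^p$, the routine $\mathrm{Prune}(U,\theta,u,m)$ starts from $S=U$ and repeats the following step $m$ times: choose a column $c$ maximizing $|\{a\in S:|T_{ac}-\theta_c|>u\}|$, and delete these indices from $S$. It returns the final set $S$.

Given $2\le K\le p$ and $1/p\le\epsilon\le1/4$, put
$$\beta=(2K)^{-8},\qquad L=\Big\lceil K\log\frac1{\beta\epsilon}\Big\rceil,\qquad N=\frac{\beta\epsilon p}{2L},\qquad r=\Big\lceil\frac{\log(2p)}{3\log(2K)}\Big\rceil .$$

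**Algorithm 1**

- Input: $T$, $K$, $\epsilon$ and radii $h>3\alpha>0$.
- Initialization: $U=\{1,\dots,p\}$.
- Repeat, at most $K$ times, while $|U|>\epsilon p/2$:
  - Draw $r$ indices uniformly from $U$, with replacement. Let $\theta$ be the coordinatewise median of their rows. Accept $\theta$ if $|\mathrm{Prune}(U,\theta,2\alpha,8K^2)|\ge|U|/(2K)$, and otherwise draw again. Leave the loop if $\lceil6K^r\log p\rceil$ draws are all rejected.
  - Declare $S=\mathrm{Prune}(U,\theta,h,L)$ a group, and replace $U$ by $U\setminus S$.
- Output: the declared groups, together with the remaining set $U$.

Only an upper bound $K$ on the number of clusters is needed. By maintaining column counts, one call to Prune costs $O(p^2+mp)$ operations. Since $K^r\le K(2p)^{1/3}$, the total cost is $O(K^3p^{7/3}\log p)$.

Call a cluster *large* if it has more than $N$ elements.

**Proposition 1.** *Let $G$ have at most $K$ clusters. Suppose that there are vectors $\theta_k\in\mathbb R^p$ such that, for all distinct large clusters $G_j,G_k$,*
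$$|\theta_j-\theta_k|_\infty>2h,\tag{2}$$
*and, for every large cluster $G_k$ and every column $c$,*
$$|\{a\in G_k:|T_{ac}-\theta_{kc}|>\alpha\}|\le\beta|G_k|/2,\tag{3}$$
$$|\{a\in G_k:|T_{ac}-\theta_{kc}|>h-3\alpha\}|\le N.\tag{4}$$
*Then Algorithm 1 has loss at most $\epsilon$, with probability at least $1-p^{-2}$ over its own draws.*

The proposition is proved in Appendix A.3, and its two corollaries in Appendices A.4 and A.5. The centers $\theta_k$ may depend on the data. This is essential, because the population rows cannot be estimated in the supremum norm when $\log p\gg n$.

**Corollary 1.** *Let $2\le K\le p$, $1/p\le\epsilon\le1/4$ and $n\ge2$. There is a rank-based estimator, computable in time polynomial in $n$ and $p$, with the following property. If $\mathbf X$ has continuous margins, its Kendall matrix $\tau$ has at most $K$ clusters, and*
$$\mathrm{MCORD}(\tau)\ge C\sqrt{\log(K/\epsilon)/n},$$
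*then $\mathbf P(\ell(\widehat G,G)>\epsilon)\le\epsilon$.*

For the constant, we consider sequences of problems such that, for a fixed $\kappa<1$,
$$\epsilon\to0,\qquad\epsilon\ge p^{-\kappa},\qquad\log(1/\epsilon)=o(n).\tag{5}$$

**Corollary 2.** *Assume (5) and $\log K=o(\log(1/\epsilon))$. Fix $d\in(0,1/4)$ and put $\nu=\sqrt{\log(1/\epsilon)/n}$. Run Algorithm 1 on the uncentered sample correlation matrix, with $\alpha=d\nu$ and $h=(\sqrt2+5d)\nu$. Then $\mathbf P(\ell(\widehat G,G)>\epsilon)\to0$, uniformly over centered Gaussian vectors with correlation matrix in $\mathcal R_K((\sqrt8+14d)\nu)$.*

Combining Theorem 1, inequality (1) and the two corollaries gives the main result.

**Theorem 3.** *Let $3\le K\le p$.*

*(i) There are numerical constants $c,C,\epsilon_0>0$ such that, for $1/p\le\epsilon\le\epsilon_0$ and $n\ge\log(K/\epsilon)$,*
$$c\sqrt{\frac{\log(K/\epsilon)}n}\le\eta^*_{\rm Gauss}\le\eta^*\le C\sqrt{\frac{\log(K/\epsilon)}n}.$$

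*(ii) Under (5), $\eta^*_{\rm Gauss}\sim\sqrt{8\log(1/\epsilon)/n}$ if and only if $\log K=o(\log(1/\epsilon))$.*

**Remark 1.** At $\epsilon=1/p$ the rate is that of [2], since $\log p\le\log(Kp)\le2\log p$. This explains why $K$ is invisible in the rate for exact recovery. At the other end, for fixed $K$, $\epsilon$ and $\eta$, a fixed number of observations suffices in every dimension. We do not determine the exact constant when $\log K$ is comparable to, or larger than, $\log(1/\epsilon)$.

## References

[1] Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21, 1494–1542.

[2] Bunea, F., Giraud, C. and Luo, X. Minimax optimal variable clustering in G-models via CORD. Preprint.

[3] Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48, 111–137.

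[4] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

[5] Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *Proc. STOC*.

[6] Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.* 1, 317–374.

[7] Kumar, A., Sabharwal, Y. and Sen, S. (2004). A simple linear time $(1+\epsilon)$-approximation algorithm for k-means clustering in any dimensions. *Proc. FOCS*.

[8] Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *Proc. STOC*.

[9] Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

[10] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50, 2096–2126.

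[11] Perreault, S., Duchesne, T. and Nešlehová, J. G. (2019). Detection of block-exchangeable structure in large-scale correlation matrices. *J. Multivariate Anal.* 169, 400–422.

[12] Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Proc. ITCS*.

[13] Stout, W. F. (1974). *Almost Sure Convergence*. Academic Press.

[14] Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components (2026). arXiv:2612.33677.

## Appendix A: Proofs

### A.1. The minimax lower bound: Proof of Theorem 1

It suffices to show that the risk tends to 1 along any sequence of admissible parameters with $\epsilon\to0$ and $\eta\to0$. Along such a sequence, $p\ge1/\epsilon\to\infty$. Write
$$A=\log(1/\epsilon),\qquad\Lambda=\log(K/\epsilon),\qquad s_0=\sqrt{2A}+\sqrt{2\Lambda}.$$
Extra observations can be ignored, so we may take $n$ to be the largest integer with $\eta\sqrt n\le(1-\delta)s_0$. Put $d=\delta/2$, $s=(1-d)s_0$ and $\rho=s/\sqrt n$. Then $n\to\infty$, $\rho\to0$ and $\rho>\eta$.

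*The prior.* Let $J=\lfloor(K-1)/2\rfloor\wedge\lfloor p/4\rfloor$, so that $J\ge K/8$. Let all $W_j$ and $E_a$ be independent standard normal variables. Set $X_{2j-1}=X_{2j}=W_j$ for $j\le J$.

The other $q=p-2J\ge p/2$ variables receive independent labels $z_a$, equal to $0$ with probability $1/2$ and to each $j\in\{1,\dots,J\}$ with probability $1/(2J)$. Set
$$X_a=E_a\ \text{ if }z_a=0,\qquad X_a=\rho W_j+\sqrt{1-\rho^2}\,E_a\ \text{ if }z_a=j.$$
The witness $2j$ separates label $j$ from every other label by $\rho$. A member of a pair is separated from every variable outside that pair by at least $1-\rho$, with its partner as witness. The clusters are therefore the $J$ pairs and the nonempty label classes, and $R\in\mathcal R_K(\eta)$.

*Reduction to a Bayes error.* From now on, $X_a,W_j,E_a$ denote the vectors of $n$ observations. The data contain $W=(W_j)_j$. Given $W$, let $P_j$ be the law of $X_a$ under label $j$, and put $\mathcal L_j=dP_j/dP_0$ and $\bar{\mathcal L}=J^{-1}\sum_{j\ge1}\mathcal L_j$. The Bayes error for deciding whether $z_a=0$ is
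$$e(W)=\frac1{2J}\sum_{j=1}^J\int\min(1,1/\bar{\mathcal L})\,dP_j.\tag{6}$$

With probability tending to 1, the class $G_0$ of label 0 has at least $p/5$ elements. If in addition $\ell\le\epsilon$, the group matched to $G_0$ differs from it in at most $\epsilon p$ indices. That group has at least $p/10$ elements, so it is one of the ten largest groups of $\widehat G$.

Given the data, the labels are independent. The number of errors of any guess of $G_0$ therefore stochastically dominates that of the coordinatewise Bayes rule. Given $W$, the latter number is binomial. Hence
$$\mathbf P(\ell\le\epsilon)\le o(1)+10\,\mathbf P\big(\mathrm{Bin}(q,e(W))\le\epsilon p\big).$$
Since $\epsilon p\ge1$, Chebyshev's inequality finishes the proof once we show that $e(W)/\epsilon\to\infty$ in probability.

*The likelihood ratio of the true label.* Under $P_j$,
$$\log\mathcal L_j=-\frac n2\log(1-\rho^2)+\frac{\rho^2}2\big(|W_j|^2-|E_a|^2\big)+\rho\sqrt{1-\rho^2}\,|W_j|\,g,$$
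where $g=\langle E_a,W_j\rangle/|W_j|$ is standard normal. Call $W_j$ *typical* if $\big||W_j|^2-n\big|\le n^{3/4}$. The variable $|E_a|^2-g^2$ is independent of $g$, and it exceeds $n-n^{3/4}$ with probability at least $1/2$ for large $n$.

Suppose that this happens, that $W_j$ is typical, and that $g\le-x$, where $x=(1-d/2)\sqrt{2A}$. Then $\log\mathcal L_j\le s^2/2-sx+o(\Lambda)$. Moreover,
$$\frac{s^2}2-sx=(1-d)^2\log K-\frac d2s\sqrt{2A}\le(1-d)\log K-dA=\log K-d\Lambda .$$
Thus $\mathcal L_j\le J$ eventually. The event $\mathcal A_j=\{\mathcal L_j\le J\}$ therefore satisfies $P_j(\mathcal A_j)\ge\Phi(-x)/2$ whenever $W_j$ is typical.

*The other likelihood ratios.* Let $B_j=J^{-1}\sum_{i\ne0,j}\mathcal L_i$. At each point of $\mathbb R^n$, the expectation of $\mathcal L_i$ over $W_i$ equals 1, because $\rho W_i+\sqrt{1-\rho^2}E_a$ is standard normal. The law $P_j(\cdot\mid\mathcal A_j)$ depends on $W$ only through $W_j$. By Markov's inequality, the expectation of $P_j(B_j>A\mid\mathcal A_j)$ over $(W_i)_{i\ne j}$ is at most $1/A$.

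Consequently, each $j$ has probability $1-o(1)$ of satisfying both that $W_j$ is typical and that $P_j(B_j\le A\mid\mathcal A_j)\ge1/2$. With probability $1-o(1)$, at least half of the indices $j$ do so. On $\mathcal A_j\cap\{B_j\le A\}$ we have $\bar{\mathcal L}\le A+1$, and (6) gives
$$e(W)\ge\frac{\Phi(-x)}{16(A+1)}=\epsilon^{(1-d/2)^2+o(1)}.$$
Hence $e(W)/\epsilon\to\infty$ in probability. □

### A.2. Procedures based on CORD: Proof of Theorem 2

We use two classical facts.

- A degenerate U-statistic $U_n$ of order two, with kernel bounded by a constant, satisfies $\mathbf P(|U_n|>u)\le Ce^{-nu/C}$ [1, Proposition 2.3].
- Let $S$ be a sum of independent centered variables bounded by $M$, with $\mathrm{Var}(S)=v$. If $x\to\infty$ and $xM/\sqrt v\to0$, then $\mathbf P(S>x\sqrt v)=e^{-(1+o(1))x^2/2}$. These are Kolmogorov's exponential bounds [13, Theorem 5.2.2].

*The prior.* Put $\lambda=\sqrt{\log(p)/n}$ and $\rho=0.301\lambda$. Draw independent uniform signs $z_a$, $a\ge4$. With independent standard normal $E_a$, set
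$$X_1=E_1,\qquad X_2=X_3=10\lambda E_1+\sqrt{1-100\lambda^2}\,E_2,\qquad X_a=z_a\rho E_1+\sqrt{1-\rho^2}\,E_a .$$
Witness 1 separates the two sign classes by $0.602\lambda$. Witness 2 separates variable 1 from them by at least $10\lambda(1-\rho)$. The pair $\{2,3\}$ is separated from the rest by $1-o(1)$. Thus $R\in\mathcal R_4(\eta)$.

*Linearization.* Let $U_a^i=2\Phi(E_a^i)-1$; these variables are independent and uniform on $[-1,1]$. We claim that, with probability tending to 1, uniformly over distinct $a,c\ne3$,
$$\widehat R_{ac}=R_{ac}+V_{ac}+o(\lambda),\qquad V_{ac}=\frac\pi n\sum_{i=1}^nU_a^iU_c^i.\tag{7}$$
Hoeffding's decomposition writes $\widehat\tau_{ac}-\tau_{ac}$ as $\frac2n\sum_ig_{ac}(X_a^i,X_c^i)$ plus a degenerate term, where
$$g_{ac}(x,y)=\mathbf E[\mathrm{sign}(x-X_a)\,\mathrm{sign}(y-X_c)]-\tau_{ac}.$$
By the first fact, the degenerate terms are uniformly $O(\lambda^2)$.

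Since $R_{ac}=O(\lambda)$, the functions $g_{ac}$ converge uniformly to $(2\Phi(x)-1)(2\Phi(y)-1)$. Also, $X_a-E_a\to0$ in $L^2$. The variables $g_{ac}(X^i_a,X^i_c)-U^i_aU^i_c$ are therefore bounded and centered, with variance $o(1)$. Bernstein's inequality and a union bound show that their averages are uniformly $o(\lambda)$. The $V_{ac}$ are uniformly $O(\lambda)$ by Hoeffding's inequality, and expanding the sine gives (7).

*Four events.* The variance of $V_{ac}$ is $\sigma^2/n$, with $\sigma=\pi/3$. By the second fact, $\mathbf P(|V_{ac}|>x\lambda)=p^{-x^2/(2\sigma^2)+o(1)}$ for fixed $x>0$. Note that $\sqrt2\sigma<1.481$ and $2.094<2\sigma<2.1$. For some fixed $\gamma>0$, the following statements hold with probability tending to 1.

(a) $|\widehat R-R|_\infty\le2.2\lambda$.

(b) $|\widehat R_{a1}|\le(0.301+1.482)\lambda$ for all $a\ge4$.

(c) The set $\mathcal E=\{a\ge4:|\widehat R_{a1}|>0.305\lambda\}$ has at most $p^{1-\gamma}$ elements.

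(d) For all distinct $a,b\ge4$, some $c\ge4$ outside $\{a,b\}$ satisfies $|\widehat R_{ac}-\widehat R_{bc}|\ge2.093\lambda$.

Statements (a) and (b) follow from union bounds, and (c) from Markov's inequality.

For (d), Hoeffding's inequality gives $\sum_i(U^i_a-U^i_b)^2=(2/3+o(1))n$ for all pairs, with probability tending to 1. Given such $U_a,U_b$, the differences $V_{ac}-V_{bc}$ are independent over $c$, with variance $(2+o(1))\sigma^2/n$. Each exceeds $2.094\lambda$ with probability at least $p^{-1+\gamma}$, if $\gamma$ is small. All of them fail to do so with probability at most $e^{-p^\gamma/2}$. A union bound over $a,b$, together with $R_{ac}-R_{bc}=O(\lambda^2)$, proves (d).

*What the CORD matrix reveals.* Let $\mathbf D$ be the data on variables $2,\dots,p$. Let the message $\mathbf M$ list $\mathcal E$, the values $(\widehat R_{a1})_{a\in\mathcal E}$ and $\widehat R_{12}$; let it be blank if (c) fails. Under (a)–(d), the matrix $\widehat{\mathrm{CORD}}$ can be computed from $(\mathbf D,\mathbf M)$, as follows.

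- Let $a,b\ge4$. If they are not both in $\mathcal E$, then $|\widehat R_{a1}-\widehat R_{b1}|\le2.088\lambda$, and by (d) column 1 can be ignored. If both are in $\mathcal E$, their entries in column 1 are listed in $\mathbf M$.
- For the pair $(1,a)$ with $a\ge4$, columns 2 and 3 contribute at least $(5.6-o(1))\lambda$, and the others at most $4.8\lambda$. Thus $\widehat{\mathrm{CORD}}(1,a)=|\widehat R_{12}-\widehat R_{a2}|$.
- For $a\notin\{2,3\}$, both $\widehat{\mathrm{CORD}}(2,a)$ and $\widehat{\mathrm{CORD}}(3,a)$ equal $1-\widehat R_{a2}$. Finally, $\widehat{\mathrm{CORD}}(2,3)=0$.

It therefore suffices to treat estimators that are functions of $(\mathbf D,\mathbf M)$.

*Counting information.* Kendall's statistic takes at most $n^2$ values, so the entropy of $\mathbf M$ is $O(p^{1-\gamma}\log p)=o(p)$. Given $z$, the vector $(X_3,\dots,X_p)$ has covariance $I+\Gamma$, where the entries of $\Gamma$ are $O(\lambda^2)$. Thus $\|\Gamma\|_F=O(p\lambda^2)=o(1)$. Bounding the mutual information by the Kullback–Leibler divergence from the standard normal law gives
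$$I(z;\mathbf D)\le\frac n2\max_z\|\Gamma\|_F^2=O\Big(\frac{p^2\log^2p}n\Big)=o(p).$$
Hence $I(z;\mathbf D,\mathbf M)=o(p)$.

Consider the at most $p+1$ sign vectors that equal $+1$ exactly on one group of $\widehat G$, or nowhere. If $\ell\le1/2-\delta$, then $z$ agrees with one of them in at least $(1/2+\delta)p-3$ coordinates. By Hoeffding's inequality, this confines $z$ to a set determined by $\widehat G$ whose relative size is at most $e^{-\delta^2p}$, for large $p$. Fano's inequality bounds the probability of this event by $(o(p)+\log2)/(\delta^2p)$, which tends to 0. □

### A.3. The algorithm: Proof of Proposition 1

We prove by induction that each declared group is attached to its own large cluster, in the following sense. The group contains at most $2\beta\epsilon p$ indices from other clusters, and it leaves at most $\beta\epsilon p/2$ indices of its own cluster in $U$.

Consider a pass with $|U|>\epsilon p/2$. Call a cluster *alive* if it is large and not yet attached. A cluster that is not alive has at most $\beta\epsilon p/2<\beta|U|$ elements in $U$. An alive cluster has total size at most $|U|+2K\beta\epsilon p\le2|U|$. By (3), for an alive $G_k$ and any column $c$,
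$$|\{a\in G_k:|T_{ac}-\theta_{kc}|>\alpha\}|\le\beta|U|.\tag{8}$$

*Some candidate is accepted.* A cluster $G_k$ with at least $|U|/K$ elements in $U$ exists, and it is alive. All $r$ drawn indices belong to it with probability at least $K^{-r}$. Given this, (8) shows that the median in column $c$ is farther than $\alpha$ from $\theta_{kc}$ with probability at most
$$2^r(\beta K)^{r/2}\le(2K)^{-3r}\le1/(2p).$$
Thus one draw gives $|\theta-\theta_k|_\infty\le\alpha$ with probability at least $K^{-r}/2$.

For such a $\theta$, each pruning step at radius $2\alpha$ deletes at most $\beta|U|$ elements of $G_k$. At least $|U|/K-8K^2\beta|U|\ge|U|/(2K)$ indices survive, so $\theta$ is accepted. All the draws of a pass are therefore rejected with probability at most $p^{-3}$.

*An accepted candidate is close to a center.* Let $S$ be the set that certifies $\theta$. For any column $c$, the number of $a\in S$ with $|T_{ac}-\theta_c|>2\alpha$ is at most the number deleted at each of the $8K^2$ steps. It is thus at most $|U|/(8K^2)$.

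Some cluster $G_k$ has at least $|U|/(2K^2)$ elements in $S$, and it is alive. By (8), for each $c$, one of these elements has $T_{ac}$ within $2\alpha$ of $\theta_c$ and within $\alpha$ of $\theta_{kc}$. Hence $|\theta-\theta_k|_\infty\le3\alpha$.

*The declared group is attached to $G_k$.* By (4), each pruning step at radius $h$ deletes at most $N$ elements of $G_k$. In total, at most $LN=\beta\epsilon p/2$ are deleted.

Let $f_t$ count the indices outside $G_k$ that remain after $t$ steps. Some other cluster $G_j$ contains at least $f_t/K$ of them. If $G_j$ is large, take a column $c$ with $|\theta_{jc}-\theta_{kc}|>2h$. By (4), all but $N$ elements of $G_j$ satisfy $|T_{ac}-\theta_c|>h$. The next step thus deletes at least $f_t/K-N$ indices, of which at most $N$ lie in $G_k$. This gives
$$f_{t+1}\le(1-1/K)f_t+2N.$$
The inequality also holds when $G_j$ is not large, since then $f_t/K\le N$. It follows that $f_L\le2KN+pe^{-L/K}\le2\beta\epsilon p$, which completes the induction.

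Each pass attaches a new cluster, and an alive cluster exists as long as $|U|>\epsilon p/2$. With probability at least $1-Kp^{-3}$, the loop therefore ends with $|U|\le\epsilon p/2$. The number of misplaced indices is then at most $\epsilon p/2+2K\beta\epsilon p\le\epsilon p$. □

### A.4. Arbitrary copulas: Proof of Corollary 1

Let $n'=\lfloor n/2\rfloor$ and define
$$S_a^i=\mathrm{sign}(X_a^{2i}-X_a^{2i-1}),\qquad T_{ac}=\frac1{n'}\sum_{i=1}^{n'}S_a^iS_c^i .$$
Then $\mathbf ET=\tau$. For a cluster $G_k$ with at least two elements, let $\theta_{kc}$ be the average of $T_{ac}$ over $a\in G_k\setminus\{c\}$.

The next lemma says that each column is empirically sub-Gaussian on each big cluster. Its failure probability is small enough for a union bound over all columns, even when $n$ is bounded.

**Lemma 1.** *Let $64\le t^2\le(\log p)/24$. Fix $k$ and $c$, and suppose that $H=G_k\setminus\{c\}$ has $m\ge\sqrt p$ elements. With probability at least $1-p^{-4}$,*
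$$|\{a\in H:|T_{ac}-\theta_{kc}|>6t/\sqrt{n'}\}|\le4e^{-t^2}m .$$

*Proof of the lemma.* Put $\lambda=t/\sqrt{n'}$. We may assume $\lambda\le1/2$, since otherwise the set is empty. Let $\bar S^i$ be the average of $S^i_a$ over $H$, and $\xi_a^i=(S_a^i-\bar S^i)S_c^i$. Then $|\xi_a^i|\le2$ and $\sum_i\xi_a^i=n'(T_{ac}-\theta_{kc})$.

Let $\zeta_a^i$ be the partial sums of $\xi_a^1,\xi_a^2,\dots$, stopped when they first exceed $6\lambda n'$. Define
$$Q_i=1+\frac1m\sum_{a\in H}e^{\lambda\zeta_a^i},\qquad w_a^i=\frac{e^{\lambda\zeta_a^{i-1}}\mathbf 1\{\zeta_a^{i-1}\le6\lambda n'\}}{mQ_{i-1}},\qquad D_i=\sum_{a\in H}w_a^i\xi_a^i .$$
The weights $w^i$ are determined by the past. They satisfy $\sum_aw_a^i\le1$ and $\max_aw_a^i\le e^{6t^2}/m\le p^{-1/4}$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Q_i\le Q_{i-1}(1+\lambda D_i+4\lambda^2)$. Therefore
$$Q_{n'}\le2\exp\Big(4t^2+\lambda\sum_iD_i\Big).\tag{9}$$

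Write $D_i=S_c^i\sum_au_aS_a^i$, where $u$ is $w^i$ minus its average over $H$. The coordinates of $u$ sum to zero. Moreover, $\tau_{ac}$ is constant for $a\in H$, and $\tau_{ab}$ has a common value $\tau_0$ for distinct $a,b\in H$. Conditionally on the past, it follows that
$$\mathbf ED_i=0,\qquad\mathbf ED_i^2=(1-\tau_0)|u|_2^2\le2p^{-1/4},\qquad|D_i|\le2 .$$
Hence $\mathbf Ee^{sD_i}\le\exp(s^2e^{2s}p^{-1/4})$ for $s>0$, again conditionally on the past.

Choose $s=5\log(p)/(\lambda n')$. Then $n's^2\le\log^2p$. Also $\lambda n'\ge2t^2\ge128$, so $e^{2s}\le p^{1/12}$. Since $\log p\ge1536$,
$$\mathbf P\Big(\sum_iD_i>\lambda n'\Big)\le p^{-5}\exp\big(p^{-1/6}\log^2p\big)\le ep^{-5}.$$
Outside this event, (9) gives $Q_{n'}\le2e^{5t^2}$. Every $a$ with $T_{ac}-\theta_{kc}>6\lambda$ contributes more than $e^{6t^2}/m$ to $Q_{n'}$, so there are at most $2e^{-t^2}m$ such indices. The same argument applies to $-\xi$. □

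To prove the corollary, take $t^2=64\vee\log(16L/(\beta\epsilon))$. Then $t^2\le C\log(K/\epsilon)$.

*Case 1: $t^2>(\log p)/24$.* Here the rate is of order at least $\sqrt{\log(p)/n}$, and the argument of [2, Proposition 6] applies. Put $u=\sqrt{2\log(p^2/\epsilon)/n'}$, which is at most $C\sqrt{\log(K/\epsilon)/n}$. By Hoeffding's inequality, $|T-\tau|_\infty\le u$ with probability at least $1-\epsilon$. If $\mathrm{MCORD}(\tau)>4u$, then on this event $a$ and $b$ share a cluster exactly when $\max_{c\ne a,b}|T_{ac}-T_{bc}|\le2u$. This recovers $G$ in polynomial time.

*Case 2: $t^2\le(\log p)/24$.* Run Algorithm 1 with $\alpha=6t/\sqrt{n'}$ and $h=4\alpha$. The choice of $t$ gives
$$N\ge p^{23/24},\qquad\beta\ge p^{-1/24},\qquad4e^{-t^2}\le N/(2p)\le\beta/4 .$$
Apply Lemma 1 to all large clusters and all columns, counting $a=c$ as one further exception. With probability at least $1-p^{-2}$, each count in (3) and (4) is at most $4e^{-t^2}|G_k|+1$. This is at most both $N$ and $\beta|G_k|/2$.

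For each pair of distinct large clusters, fix $a\in G_j$, $b\in G_k$ and $c\ne a,b$ with $|\tau_{ac}-\tau_{bc}|\ge\mathrm{MCORD}(\tau)$. The center $\theta_{jc}$ is an average of $n'$ independent variables in $[-1,1]$ with mean $\tau_{ac}$, and likewise $\theta_{kc}$ with mean $\tau_{bc}$. All these averages are within $\alpha$ of their means, except with probability at most $2K^2e^{-18t^2}$. In that case (2) holds as soon as $\mathrm{MCORD}(\tau)>10\alpha$.

Proposition 1 now applies. The total failure probability is at most $2p^{-2}+2K^2e^{-18t^2}\le\epsilon$. □

### A.5. The exact constant: Proof of Corollary 2

Sample correlations are invariant under scaling, so we may assume unit variances. Let $Y_a\in\mathbb R^n$ collect the observations of variable $a$, so that $T_{ac}=\langle Y_a,Y_c\rangle/(|Y_a||Y_c|)$. The assumptions give
$$K=\epsilon^{-o(1)},\qquad\beta=\epsilon^{o(1)},\qquad N=p\,\epsilon^{1+o(1)},\qquad\beta N/\log p\to\infty.\tag{10}$$

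Fix a large cluster $G_k$ and a column $c$. Let $\bar Y$ be the average of $Y_a$ over $H=G_k\setminus\{c\}$. By the block structure, the contrasts $(Y_a-\bar Y)_{a\in H}$ are uncorrelated with $(\bar Y,Y_c)$, and hence independent of it. Each contrast has covariance at most $I_n$, and their joint covariance is at most twice the identity. Condition on $(\bar Y,Y_c)$, and set
$$\varrho=(1-d)\sqrt n,\qquad F(y)=\frac{\langle y,Y_c\rangle}{(|y|\vee\varrho)\,|Y_c|},\qquad\theta_{kc}=\mathbf E[F(Y_a)\mid\bar Y,Y_c].$$
The last quantity does not depend on $a\in H$.

The map $y\mapsto\varrho y/(|y|\vee\varrho)$ is the projection onto a ball, so $\varrho F$ is 1-Lipschitz. By Gaussian concentration, $Z_a=\varrho|F(Y_a)-\theta_{kc}|$ satisfies $\mathbf P(Z_a>u)\le2e^{-u^2/2}$. Integrating gives $\mathbf E(Z_a-t)_+^2\le4e^{-t^2/2}$ for $t\ge0$.

The variable $\Psi=\big(\sum_{a\in H}(Z_a-t)_+^2\big)^{1/2}$ is a 1-Lipschitz function of all the contrasts. It therefore exceeds its mean by more than $4\sqrt{\log p}$ with probability at most $p^{-4}$. Outside that event,
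$$|\{a\in H:Z_a>t+1\}|\le\Psi^2\le8|G_k|e^{-t^2/2}+32\log p .$$

Next, $T_{ac}=F(Y_a)$ unless $|Y_a|<\varrho$, which has unconditional probability at most $e^{-d^2n/2}$. By Markov's inequality, the fraction of such indices is at most $\epsilon^2$ in every cluster, except with probability at most $K\epsilon^{-2}e^{-d^2n/2}=o(1)$.

Fix $x>0$ and choose $t=\varrho x\nu-1$. With probability tending to 1, for all large $G_k$ and all $c$,
$$|\{a\in G_k:|T_{ac}-\theta_{kc}|>x\nu\}|\le|G_k|\big(\epsilon^{(1-d)^2x^2/2+o(1)}+\epsilon^2\big)+33\log p .$$
In view of (10), the choice $x=d$ gives (3). The choice $x=\sqrt2+2d$ gives (4), because $(1-d)(\sqrt2+2d)>\sqrt2$ for $0<d<1/4$.

It remains to check (2). For each pair of distinct large clusters, fix $a\in G_j$, $b\in G_k$ and $c\ne a,b$ with $|R_{ac}-R_{bc}|>(\sqrt8+14d)\nu$. The tail bounds above for $Z_a$ and $|Y_a|$ control $|T_{ac}-\theta_{jc}|$. Bernstein's inequality for the three sample moments in $T_{ac}$ controls $|T_{ac}-R_{ac}|$. Both quantities are at most $\alpha$, except with probability $O(\epsilon^{c_d})$ for some $c_d>0$. The same holds for $b$. Since $K^2\epsilon^{c_d}\to0$, with probability tending to 1 all pairs satisfy
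$$|\theta_{jc}-\theta_{kc}|>(\sqrt8+14d)\nu-4\alpha=2h .$$
Proposition 1 completes the proof. □
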